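# Approximate Maximum Halfspace Discrepancy by Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ red and blue points in $\mathbb{R}^d$, we look for a halfspace that maximizes, up to additive error $\varepsilon$, a Lipschitz function of the red and blue fractions it contains. Matheny and Phillips solved this in $O(m+\varepsilon^{-d}\log^4\frac1\varepsilon)$ time by interleaving cuttings with random subsampling. We give an elementary proof of their theorem. The only geometric operation is sorting points around an axis, and the analysis rests on the fact that each of $k+1$ independent random points is equally likely to come first. The proof uses no cuttings, arrangements, duality or VC theory, and it allows degenerate input. A short separate argument, which does use standard cuttings, recovers their range counting data structure.

## 1 Introduction

Fix a dimension $d\ge2$. The input is a set $X=R\cup B$ of $m$ points in $\mathbb{R}^d$, where the red set $R$ and the blue set $B$ may overlap and may carry positive weights. For a halfspace $h$, write $\mu_R(h)$ and $\mu_B(h)$ for the fractions of red and blue weight in $h$. Its score is $\Phi(h)=\phi(\mu_R(h),\mu_B(h))$, where $\phi:[0,1]^2\to\mathbb{R}$ takes $O(1)$ time to evaluate and satisfies
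$$|\phi(a,b)-\phi(a',b')|\le c\,(|a-a'|+|b-b'|)$$
for a constant $c$. The basic example is the discrepancy $\phi(a,b)=|a-b|$. After rescaling we may take $c=1$. Let $h^*$ be a halfspace of maximum score $\Phi^*$.

- **Problem** $\varepsilon$-Max-Halfspace: *Return a halfspace $\hat h$ with $\Phi(\hat h)\ge\Phi^*-\varepsilon$.*

**Our Results.** We reprove the main theorem of Matheny and Phillips [MP21, Theorem 8]. With probability $1-\delta$, the problem is solved in expected time
$$O\!\left(m+\varepsilon^{-2}\log^4\tfrac1\varepsilon\,\log\tfrac1\delta\right)\ \text{ for } d=2,\qquad O\!\left(m+\varepsilon^{-d}\log^3\tfrac1\varepsilon\,\log\tfrac1\delta\right)\ \text{ for } d>2.$$
Their bounds are the same, except that they have the slightly larger factor $\log\frac{\log(1/\varepsilon)}{\delta}$ in place of $\log\frac1\delta$.

Here is the idea in the plane, ignoring logarithms. Take random sets $P_i$ of size $2^i$. A halfplane whose boundary passes through $p\in P_i$ and $q\in P_{i+1}$ lets go of $q$ and turns about $p$ until it hits $P_{i-1}$. The result is a halfplane of the same kind, one level coarser. The turn sweeps mass about $2^{-i}$, so $\varepsilon^{-2}2^{-i}$ samples are enough to measure the change. There are only $2^i$ choices of $p$, so we can afford to sort these samples around every one of them.

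Sections 2 and 3 contain the whole proof. Section 4 treats the data structure [MP21, Theorem 7], which the main theorem no longer needs.

**Relation to Prior Work.** The exact problem can be solved in $O(m^d)$ time [DEM96]. Matheny and Phillips first obtained the exponent $d+1/3$ for the approximate problem [MP18], and then $d$ [MP21]. The latter proof recursively cuts the dual space and thins the hyperplanes crossing each cell. It uses a vertex-sensitive cutting theorem, tracks the surviving hyperplanes, vertices and cells at each level, and controls the error with VC bounds. Candidate halfspaces come from a separate lemma of [MP18]. We know of no later simplification.

Two of our ingredients come from those papers. Summing corrections measured on ever smaller samples is central to [MP21], and is an instance of multilevel Monte Carlo [Hei01, Gil15]. Reaching a good candidate from $h^*$ by $d$ rotations is from [MP18, Lemma 2]. What we add is to repeat the rotation at every scale, so that it also replaces the hierarchy of cuttings. The shrinking random layers resemble a skip list [Pug90], Lemma 1 is a backwards analysis argument [Sei93], and we handle degeneracies by symbolic perturbation [EM90].

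We do not revisit the lower bounds of [MP21]. They are conditional on the 3SUM and APSP hypotheses, which a recent preprint refutes [AV26]. An unconditional $\Omega(\varepsilon^{-d})$ bound holds for algorithms restricted to sidedness queries [MOP26].

## 2 Background and Notation

We assume $\varepsilon,\delta\le1/2$ and let constants depend on $d$. The model is a real RAM that can draw uniform random reals. After $O(m)$ preprocessing, a point can be drawn from $\mu_R$ or $\mu_B$ in $O(1)$ time [Vos91].

**Samples and Medians.** A *sample* $S$ from a distribution $\mu$ consists of independent draws, and $\mu_S(A)=|S\cap A|/|S|$. Suppose an estimate is within $\varepsilon$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log\frac1\gamma)$ independent copies is within $\varepsilon$ with probability at least $1-\gamma$.

**Telescoping.** Fix halfspaces $h_0,\dots,h_L$ and put $h_{-1}=\emptyset$. For independent samples $S_0,\dots,S_L$ from $\mu$, let
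$$Z=\sum_{i=0}^L\big(\mu_{S_i}(h_i)-\mu_{S_i}(h_{i-1})\big).$$
Then $\mathsf E Z=\mu(h_L)$. The $i$th term averages $|S_i|$ independent variables, each with second moment $\mu(h_i\triangle h_{i-1})$, where $\triangle$ denotes symmetric difference. Adding variances gives
$$\mathsf E\big[(Z-\mu(h_L))^2\big]\le\sum_{i=0}^L\frac{\mu(h_i\triangle h_{i-1})}{|S_i|}.\tag{1}$$

**Axes.** Points are in *general position* if any $d+1$ or fewer of them are affinely independent. A distribution is *diffuse* if every hyperplane has probability zero. Adding draws from a diffuse distribution preserves general position almost surely.

An *axis* is the $(d-2)$-flat spanned by an ordered tuple $a_1,\dots,a_{d-1}$ of affinely independent points. In the plane it is a single point. Projecting along an axis makes rotation about it an ordinary planar rotation, and the orientation of $(a_1,\dots,a_{d-1},x,y)$ defines whether $y$ is counterclockwise from $x$. So $n$ points can be sorted around an axis in $O(n\log n)$ time using orientation tests.

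## 3 Approximate Counting by Rotation and the Upper Bound

We first estimate halfspace measures for a diffuse distribution $\mu$ that can be sampled in $O(1)$ time. Set
$$L=\lceil\log_2(80/\varepsilon)\rceil,\qquad N=8(L+1)/\varepsilon^2 .$$
We use point sets $P_0,\dots,P_{L+d-1}$, called *layers*, with $|P_i|=2^i$. The *top layers* $P_L,\dots,P_{L+d-1}$ are given, and are jointly in general position. The others are independent samples from $\mu$.

For $0\le i\le L$, let $\mathcal C_i$ be the set of open halfspaces whose boundary passes through a tuple
$$(p_i,\dots,p_{i+d-1})\in P_i\times\dots\times P_{i+d-1}.$$
These $O(2^{di})$ halfspaces are stored in an array, indexed by tuple and side. Our goal is to estimate $\mu$ on the *candidates* $\mathcal C_L$.

The axis of $h\in\mathcal C_i$ is the one spanned by $p_i,\dots,p_{i+d-2}$. For $i\ge1$, turn $h$ counterclockwise about its axis until its boundary first meets a point $p_{i-1}\in P_{i-1}$. The result is the *parent* $\pi(h)$. Its boundary passes through $p_{i-1},\dots,p_{i+d-2}$, so $\pi(h)\in\mathcal C_{i-1}$. For $i=0$ put $\pi(h)=\emptyset$ and $P_{-1}=\emptyset$.

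> **Algorithm 1.** RotateCount$(\mu;P_L,\dots,P_{L+d-1})$
>
> 1. Draw $P_0,\dots,P_{L-1}$ from $\mu$. Set $\hat\mu(\emptyset)=0$.
> 2. For $i=0,\dots,L$, draw a fresh sample $S_i$ of size $\lceil N/2^i\rceil$ from $\mu$, and for every $h\in\mathcal C_i$ set
> $$\hat\mu(h)=\hat\mu(\pi(h))+\mu_{S_i}(h)-\mu_{S_i}(\pi(h)).$$

**Sampling Error.** The next lemma bounds the mass swept by one turn.

**Lemma 1.** *Fix a halfspace $h$ and an axis in its boundary. Let $P$ be a sample of size $k$ from a diffuse distribution $\mu$. Obtain $h'$ by turning $h$ counterclockwise about the axis until its boundary first meets $P$. Then $\mathsf E\,\mu(h\triangle h')=1/(k+1)$.*

*Proof.* Draw one more point $x$ from $\mu$. Almost surely, during a half turn the boundary meets each point of $P\cup\{x\}$ exactly once, at distinct positive angles. We have $x\in h\triangle h'$ exactly when $x$ is met first. By symmetry this has probability $1/(k+1)$. ∎

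**Lemma 2.** *For each $h\in\mathcal C_L$, we have $|\hat\mu(h)-\mu(h)|\le\varepsilon$ with probability at least $3/4$.*

*Proof.* Let $h_L=h$ and $h_{i-1}=\pi(h_i)$. Then $\hat\mu(h)$ is the sum $Z$ of Section 2. The halfspace $h_i$ and its axis depend only on the layers $P_j$ with $j\ge i$, so they are independent of $P_{i-1}$. Lemma 1 gives $\mathsf E\,\mu(h_i\triangle h_{i-1})\le2^{1-i}$, and this bound is trivial for $i=0$. Apply (1) conditionally on the layers, and then average over them:
$$\mathsf E\big[(\hat\mu(h)-\mu(h))^2\big]\le\sum_{i=0}^L\frac{2^{1-i}}{N/2^i}=\frac{2(L+1)}N=\frac{\varepsilon^2}4 .$$
Markov's inequality completes the proof. ∎

**Runtime.** All halfspaces with a common axis are handled in one sweep.

**Lemma 3.** *Algorithm 1 takes $O(\varepsilon^{-2}L^3)$ time for $d=2$ and $O(\varepsilon^{-d}L^2)$ time for $d>2$.*

*Proof.* Level $i$ has $O(2^{(d-1)i})$ axes. For each one, turn a halfspace through a full circle about it, and sort the events at which its boundary meets $P_{i-1}\cup P_{i+d-1}\cup S_i$. There are $O(2^i+N/2^i)$ events, so sorting costs $O(L)$ per event.

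The number of points of $S_i$ in the halfspace changes by $\pm1$ at each $S_i$-event, so one scan gives $\mu_{S_i}$ at all other events. The members of $\mathcal C_i$ with this axis are the $P_{i+d-1}$-events. For $i\ge1$, the parent of each is the next $P_{i-1}$-event in cyclic order, which a second scan finds. The total time is
$$O\Big(L\sum_{i=0}^L\big(2^{di}+N2^{(d-2)i}\big)\Big).$$
The sum is $O(\varepsilon^{-2}L^2)$ for $d=2$, and $O(\varepsilon^{-d}L)$ for $d>2$. ∎

Run the algorithm $O(L)$ times with the same top layers, and take the median estimate for each candidate. A union bound over the $O(2^{dL})$ candidates gives the following.

**Theorem 4.** *With probability at least $0.95$, we can estimate $\mu(h)$ within $\varepsilon$ for all $h\in\mathcal C_L$ simultaneously. The time is $O(\varepsilon^{-2}L^4)$ for $d=2$ and $O(\varepsilon^{-d}L^3)$ for $d>2$.*

**Finding the Best Halfspace.** The input distributions are not diffuse, so we blur them. For a distribution $\mu$ on $X$, let $\mu^{(s)}$ be the law of $x+su$, where $x\sim\mu$ and $u$ is independent and uniform in $[-1,1]^d$. Put $\nu=(\mu_R+\mu_B)/2$. A *trial* with a small parameter $\eta>0$ has three steps.

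1. Draw the top layers independently from $\nu^{(\eta)}$.
2. With $s=\eta^{d+1}$, apply Theorem 4 to $\mu_R^{(s)}$ and to $\mu_B^{(s)}$. Clip the resulting estimates $\hat\mu_R,\hat\mu_B$ to $[0,1]$.
3. Output the candidate $\hat h$ that maximizes $\phi(\hat\mu_R(h),\hat\mu_B(h))$, together with this maximum value $v$.

The next two lemmas show that the coarse blur supplies a good candidate, and that the fine blur changes no candidate's score.

**Lemma 5.** *For all small enough $\eta$, with probability at least $0.9$ some $h\in\mathcal C_L$ has $\Phi(h)\ge\Phi^*-\varepsilon$.*

*Proof.* Shift $h^*$, keeping $h^*\cap X$ the same, so that its boundary misses $X$. For small $\eta$ the boundary also misses each cube $x+[-\eta,\eta]^d$ with $x\in X$. Fix affinely independent points $p_{L+d},\dots,p_{L+2d-1}$ on this boundary, and treat $h^*$ as a halfspace of level $L+d$. Taking the parent $d$ times gives some $h\in\mathcal C_L$. Applying Lemma 1 to each turn,
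$$\mathsf E\,\nu^{(\eta)}(h\triangle h^*)\le\sum_{j=L}^{L+d-1}2^{-j}\le 2^{1-L}.$$

Let $x\in X$ lie in $h\triangle h^*$. Its whole cube agrees with $x$ on membership in $h^*$. By central symmetry, at least half of the cube agrees with $x$ on membership in $h$. So at least half of the cube lies in $h\triangle h^*$, and therefore
$$0\le\Phi^*-\Phi(h)\le2\,\nu(h\triangle h^*)\le4\,\nu^{(\eta)}(h\triangle h^*).$$
The right side has expectation at most $2^{3-L}\le\varepsilon/10$. Apply Markov's inequality. ∎

**Lemma 6.** *With probability tending to $1$ as $\eta\to0$, every $h\in\mathcal C_L$ has $\mu_R^{(s)}(h)=\mu_R(h)$ and $\mu_B^{(s)}(h)=\mu_B(h)$.*

*Proof.* Fix the random pairs $(x,u)$ that generate the top layers, and let $\eta$ vary. Consider a candidate whose boundary passes through $x_1+\eta u_1,\dots,x_d+\eta u_d$. The side on which a point $y$ lies is given by the sign of
$$D_y(\eta)=\det(x_1+\eta u_1-y,\ \dots,\ x_d+\eta u_d-y).$$
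This polynomial in $\eta$ has leading term $\eta^d\det(u_1,\dots,u_d)$, which is almost surely nonzero. Hence $|D_y(\eta)|=\Omega(\eta^d)$ as $\eta\to0$. Moving $y$ by $O(s)$ changes the determinant by only $O(\eta^{d+1})$. There are finitely many candidates and points $y\in X$. So, almost surely, for all small $\eta$ no cube $y+[-s,s]^d$ meets the boundary of a candidate. ∎

Call a trial *good* if
$$\Phi(\hat h)\ge\Phi^*-5\varepsilon\qquad\text{and}\qquad|v-\Phi^*|\le3\varepsilon .$$
Suppose the events of Lemmas 5 and 6 hold and both uses of Theorem 4 succeed. Then some candidate is within $\varepsilon$ of optimal, and every candidate's score is estimated within $2\varepsilon$, so the trial is good. This has probability at least $0.8-o(1)$ as $\eta\to0$.

We need not know how small $\eta$ must be. A trial examines its points only through orientation tests, and each test is the sign of a constant-degree polynomial in $\eta$. Keep $\eta$ as a symbol, and answer each test in $O(1)$ time by the sign of the lowest-order nonzero coefficient. For almost every choice of the pairs $(x,u)$, this reproduces the trial for all sufficiently small $\eta$, including the set $\hat h\cap X$. By bounded convergence, the symbolic trial is good with probability at least $0.8$.

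The final answer is made numerical once, in $O(m)$ time, by choosing an $\eta$ that preserves the signs of its polynomials $D_y$ for $y\in X$. For each $y$ it suffices that $0<\eta\le|a|/(2A)$, where $a$ is the lowest-order nonzero coefficient of $D_y$ and $A$ is the sum of the absolute values of its coefficients.

**Boosting the Probability.** Run $k=O(\log\frac1\delta)$ independent trials. With probability at least $1-\delta/2$ more than half are good, and then the median $\bar v$ of their values is within $3\varepsilon$ of $\Phi^*$. Draw fresh samples of size $O(\varepsilon^{-2}\log\frac k\delta)$ from $\mu_R$ and $\mu_B$. By Hoeffding's inequality, with probability at least $1-\delta/2$ they give the scores of all $k$ outputs within $\varepsilon$.

Test the outputs against these samples in random order. Return the first whose empirical score is at least $\bar v-9\varepsilon$, or any output if none passes. When both events above hold, every good output passes, and any output that passes has score at least $\Phi^*-13\varepsilon$.

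If most outputs are good, the first good one has expected position at most $2$. So the expected number of tests is at most $2+k\delta=O(1)$, and each costs $O(\varepsilon^{-2}\log\frac1\delta)$. The $k$ trials therefore dominate the running time. Replacing $\varepsilon$ by $\varepsilon/13$ proves the main theorem.

**Theorem 7.** *For every input, $\varepsilon$-Max-Halfspace can be solved with probability at least $1-\delta$. The expected time is $O(m+\varepsilon^{-2}\log^4\frac1\varepsilon\log\frac1\delta)$ when $d=2$, and $O(m+\varepsilon^{-d}\log^3\frac1\varepsilon\log\frac1\delta)$ for each fixed $d>2$.*

## 4 Counting in Arbitrary Halfspaces

The data structure of [MP21] also answers queries that are not known in advance, which calls for point location. For this section only we cite two classical results. A hyperplane *crosses* a simplex if it meets the interior.

**Theorem 8** ([Cha93]; see also [Mat93]). *There is a constant $\rho>1$ with the following property. Given $n$ hyperplanes in $\mathbb{R}^d$, counted with multiplicity, and an integer $T\ge0$ with $\rho^T\le n$, one can build in $O(n\rho^{(d-1)T})$ time a tree of depth $T$ whose nodes are possibly unbounded simplices. The root is $\mathbb{R}^d$, and each internal node is subdivided by its $O(1)$ children. There are $O(\rho^{di})$ nodes at depth $i$, each crossed by at most $n/\rho^i$ of the hyperplanes.*

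**Theorem 9** ([LLS01, HS11]). *Let $p,\gamma\in(0,1/2]$. In a range space of constant VC-dimension, a sample $W$ from $\mu$ of size $\Theta(\frac1p\log\frac1{p\gamma})$ satisfies $\mu(A)\le\max(p,2\mu_W(A))$ for all ranges $A$, with probability at least $1-\gamma$.*

Unlike [MP21], we finish building the tree before doing any counting. Inequality (1) then applies directly.

**Construction.** Let $\mu$ be the uniform or weighted distribution on $X$. For $q\in\mathbb{R}^d$ put $h_q=\{x:x_d\le q_d+\sum_{j<d}q_jx_j\}$. A point $x$ has the dual hyperplane $x^*=\{q:x\in\partial h_q\}$.

Set $T=\lceil\log_\rho(2/\varepsilon)\rceil$. The ranges $\{x:x^*\text{ crosses }\Delta\}$, over all simplices $\Delta$, have constant VC-dimension. Draw $W$ as in Theorem 9 with $p=\rho^{-T}$ and $\gamma=\varepsilon\delta/2$, and apply Theorem 8 to its dual hyperplanes. This takes $O(\varepsilon^{-d}\log\frac1{\varepsilon\delta})$ time. With probability at least $1-\gamma$,
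$$\mu\{x:x^*\text{ crosses }\Delta\}\le2\rho^{-i}\quad\text{for every }i\text{ and every node }\Delta\text{ of depth }i.\tag2$$

Assign to each node the halfspace $h_q$ of one interior point $q$. Compute $\hat\mu$ by the recurrence of Algorithm 1, now using parents in the tree, with $|S_i|=\lceil N'/\rho^i\rceil$ and $N'=8\rho(T+1)/\varepsilon^2$.

**Sampling Error.** If $q$ and $q'$ are interior to $\Delta$ and $x\in h_q\triangle h_{q'}$, then $x^*$ crosses $\Delta$. So (1) and (2) bound the mean squared error at each leaf by $2\rho(T+1)/N'=\varepsilon^2/4$. Given (2), medians over $O(\log\frac1{\varepsilon\delta})$ runs are within $\varepsilon$ at all leaves with probability at least $1-\delta/2$. We keep only the tree and these medians.

**Runtime.** For $i\ge1$, a point $x\in S_i$ affects the correction at a node of depth $i$ only if $x^*$ crosses that node's parent. We find these parents by descending from the root through crossed nodes. By (2), the expected cost per point is $\sum_{j<i}O(\rho^{dj}\rho^{-j})=O(\rho^{(d-1)i})$. One run therefore has expected cost
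$$O\Big(\varepsilon^{-d}+N'\sum_{i=0}^T\rho^{(d-2)i}\Big),$$
which is $O(\varepsilon^{-2}T^2)$ for $d=2$ and $O(\varepsilon^{-d}T)$ for $d>2$. If (2) fails, this bound grows by at most a factor $O(1/\varepsilon)$. That happens with probability less than $\varepsilon$, so the expectation keeps the same order.

**Queries.** By taking complements we may assume the query is closed, say $\{x:\langle a,x\rangle\le b\}$. Add $\eta$ to $b$ and $\eta^{j+1}$ to each $a_j$, for a symbolic $\eta$. This preserves the intersection with $X$. On $X$ the query now agrees with $h_q$ or its complement, for a point $q$ interior to a leaf. We find that leaf in $O(T)$ time and return its median, or one minus it. By (2) the error is at most $\varepsilon+2\rho^{-T}\le2\varepsilon$. Halving $\varepsilon$ gives the following, whose bounds imply those of [MP21, Theorem 7].

**Theorem 10.** *There is a data structure of size $O(\varepsilon^{-d})$ and query time $O(\log\frac1\varepsilon)$ that, with probability at least $1-\delta$, reports $|h\cap X|$ within $\varepsilon|X|$ for all halfspaces $h$. Its expected construction time is $O(m+\varepsilon^{-2}\log^2\frac1\varepsilon\log\frac1{\varepsilon\delta})$ when $d=2$, and $O(m+\varepsilon^{-d}\log\frac1\varepsilon\log\frac1{\varepsilon\delta})$ for each fixed $d>2$.*

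## 5 Conclusions and Discussion

Maximizing halfspace discrepancy does not require a subdivision of space. It is enough for each candidate to have a nearby parent in a smaller family, and for many of these pairs to be measurable together. Rotation to a random point gives the first property by symmetry and the second by sorting.

We have not tried to minimize the logarithmic factors in Theorem 7. One comes from sorting, one from the length of the chain, and one from the median. In the plane a fourth appears because all levels cost the same. Whether $O(m+\varepsilon^{-d})$ time is possible for constant $\delta$ is left open here.
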